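# How Small Can the Mini-batches Be in Convex Streaming PCA?

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora and Marinov keep the iterates of matrix stochastic gradient (MSG) at rank $k$ with mini-batches of size $\tilde O(k^2/\Delta^2)$, where $\Delta$ is the eigengap and the data lie in the unit ball. They also propose an optimistic variant, which stops sampling once the batch passes a rank test. We determine how much data-dependent stopping can save.

First, the optimistic variant is inconsistent. In dimension two, started at the top eigenvector, it can end up arbitrarily close to the bottom one. Second, among convergent MSG-type methods whose exact projections have rank $k$, we identify the smallest asymptotic mean batch size. For every distribution with a density, it is the mean time a matrix random walk takes to enter a certain cone, and summing the batch instead of averaging it attains this value. For $\Delta\le c/k$, the optimum in the worst case is $\Theta(\log(k+1)/(k\Delta^2))$. For spiked models in fixed dimension with non-degenerate noise, it is $\Delta^{\nu-2+o(1)}$, where $\nu$ is a Brownian persistence exponent. One three-dimensional model has $2-\nu\approx1.40$.

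## 1 Introduction

In streaming principal component analysis (PCA) we observe independent zero-mean vectors $x\sim\mathcal D$ with $\|x\|\le1$ and covariance $C$. We want the projection $P^*$ onto the top $k$ eigenvectors of $C$. If $\Delta=\lambda_k(C)-\lambda_{k+1}(C)$ is positive, then $P^*$ is the unique solution of

$$\text{maximize }\ \langle P,C\rangle\quad\text{subject to}\quad \operatorname{Tr}P=k,\ \ 0\preceq P\preceq I. \tag{1}$$

Projected stochastic gradient ascent on Problem 1 is called MSG. Its steps are cheap when the iterates have low rank. Arora & Marinov (2019) analyze MB-RMSG, a regularized and warm-started version. They show that it stays at rank $k$ for $T$ steps, with probability $1-\delta$, if each gradient averages $O(k^2\Delta^{-2}\log(dT/\delta))$ samples.

Whether a given batch preserves the rank can be checked directly. Section 6 of their paper therefore suggests starting with a small batch and doubling it until a test passes. Their synthetic experiments use this idea and report mean batch sizes between about 7 and 82. We ask whether this saving is compatible with convergence, and how large it can be.

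For the proposed rule, the saving is incompatible with convergence in the worst case. Samples that agree with the current iterate tend to end up in short batches, and averaging gives them more weight. For $d=2$ and $k=1$, this bias can steer the algorithm from $P^*$ to a neighborhood of any chosen direction (Theorem 4.1). To retain the $1/T$ rate, even the initial batch must have size $\Omega(\Delta^{-2}\log T)$, the order prescribed for the fixed batch (Theorem 4.2).

We then allow arbitrary stopping rules and step sizes, including rules that know $\mathcal D$. We prove a lower bound on the asymptotic mean batch size for each distribution (Theorem 4.3). We also give a convergent algorithm that meets it with constant one whenever $\mathcal D$ has a density (Theorem 4.4).

Finally, we evaluate the optimum. In the worst case, the factor $k^2\log(dT/\delta)$ can be replaced by $\log(k+1)/k$ and by nothing of smaller order (Theorem 4.5). On non-degenerate spiked models the power of $\Delta$ also improves, by an amount set by a Dirichlet eigenvalue (Theorem 4.6).

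## 2 Related Work

Problem 1 appears in the online PCA algorithm of Warmuth & Kuzmin (2008). MSG is due to Arora et al. (2013), and its regularized form to Mianjy & Arora (2018). Garber (2018) used mini-batches and a warm start to control the rank for $k=1$, and Arora & Marinov (2019) treated general $k$. Garber (2020) obtained related guarantees for smooth objectives on the spectrahedron. His batch size is also at least quadratic in the rank and in the inverse gap. These convergence theorems fix the batch size in advance. We know of no earlier lower bound for rank-preserving batches of data-dependent size.

It is classical that stopping biases a sample mean (Starr & Woodroofe, 1968; Shin et al., 2019), while stopped sums obey Wald's identity. In optimization, batch sizes are often chosen by norm or inner product tests (Byrd et al., 2012; Bollapragada et al., 2018). Ostroukhov et al. (2024) show that empirical versions of these tests can disagree with the exact ones. A recent preprint (arXiv:2612.28818) discusses the bias of stopping within a step. Our contribution on this point is to show where the bias takes the iterates in PCA, and how large the initial batch must be to suppress it.

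Exit times of Brownian motion from cones were analyzed by DeBlassie (1987) and Bañuelos & Smits (1997). Denisov & Wachtel (2015) transferred these results to driftless random walks by strong approximation. Theorem 4.6 uses a rough form of that method, adapted to a vanishing drift and a possibly non-smooth cone.

## 3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues are in decreasing order, and $\Delta(M)=\lambda_k(M)-\lambda_{k+1}(M)$. Throughout, $\|x\|\le1$ and $\Delta=\Delta(C)>0$, so $\Delta\le\lambda_k(C)\le1/k$. Suboptimality is $f(P)=\langle P^*-P,C\rangle$. The letter $c$ denotes a small positive universal constant whose value may change.

$\text{Top-k}(M)$ is the projection onto the top $k$ eigenvectors of $M$. The Frobenius projection $\Pi$ onto the feasible set of Problem 1 shifts all eigenvalues by a common amount and clips them to $[0,1]$ (Arora et al., 2013). Hence

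$$\operatorname{rank}\Pi(M)=k\iff\Delta(M)\ge1, \tag{2}$$

and in that case $\Pi(M)=\text{Top-k}(M)$.

For a rank-$k$ projection $P$, let $U$ and $V$ be orthonormal bases of its range and kernel. The *separation* of a symmetric matrix $S$ at $P$ is

$$\operatorname{sep}_P(S)=\lambda_{\min}(U^\top SU)-\lambda_{\max}(V^\top SV).$$

We write $\mathcal F_t$ for the history before epoch $t$ and $\tau_t$ for the number of samples used in that epoch. Within an epoch, $S_n$ is the sum of $xx^\top$ over the next $n$ samples of the stream.

## 4 Algorithms and Main Results

### 4.1 Optimistic MB-RMSG

Arora & Marinov (2019) give two tests for an empirical covariance $\hat C$ at an iterate $P=UU^\top$, in their Equation 6 and their Lemma 5.1:

$$\text{(I)}\ \ \langle\text{Top-k}(\hat C)-P,\hat C\rangle\le\frac{\Delta(\hat C)}4,\qquad\quad \text{(II)}\ \ \langle P,\hat C\rangle+\lambda_k(U^\top\hat CU)\ge\sum_{l=1}^{k+1}\lambda_l(\hat C).$$

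Algorithm 1 is their optimistic implementation, given the best possible warm start. Their choice $t_0=128\log(1/\delta)/\Delta^3$ is covered whenever $\delta\le1/e$.

---
**Algorithm 1** Optimistic MB-RMSG

**Input:** test (I) or (II), initial size $b$, cap $B\in\{2b,4b,\dots\}$, offset $t_0\ge128/\Delta^3$

1. Set $P_1=P^*$. For $t=1,2,\dots$, repeat lines 2–4.
2. Let $\tau_t$ be the first $n\in\{b,2b,\dots,B\}$ at which $S_n/n$ passes the test at $P_t$, or $B$ if there is none.
3. Set $\eta_t=2/(\Delta(t+t_0))$.
4. Set $P_{t+1}=\text{Top-k}\big((1-\Delta\eta_t/2)P_t+\eta_tS_{\tau_t}/\tau_t\big)$.
---

**Theorem 4.1.** *Let $d=2$ and $k=1$. Fix either test, a rank-one projection $Q$, and $r\in(0,1)$. There are $c_0,L>0$, depending only on these choices, with the following property. For every $b\ge1$ there is a distribution with $P^*=e_1e_1^\top$ and $\Delta=c_0/b$ on which Algorithm 1, with any cap $B\ge1/\Delta$, satisfies*

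$$\mathbb P\big[\,\|P_t-Q\|\le r\ \text{ for all }t\ge Lt_0\,\big]\ge1-r.$$

Take $b=1$ and $Q=e_2e_2^\top$. The eigengap is then a constant, yet the algorithm moves from the best direction to nearly the worst and stays there. The next theorem covers much larger initial batches.

**Theorem 4.2.** *Let $d=2$, $k=1$ and $0<\Delta\le c$. There is a distribution with eigengap $\Delta$ such that the following holds for either test and any cap. If $T\ge t_0^3$ and $b\le\log T/(512\Delta^2)$, then with probability $1-O(\Delta)$ Algorithm 1 has*

$$f(P_T)\ \ge\ c\,\Delta\, e^{-128b\Delta^2}\ \ge\ c\,\Delta\,T^{-1/4}.$$

For fixed $\delta$, the fixed-batch guarantee is $O(1/(\Delta^2T))$ with batches of size $O(\Delta^{-2}\log T)$. So, for large $T$, optimism cannot keep this guarantee while saving more than a constant factor. Neither theorem conflicts with the fixed-batch results of Arora & Marinov (2019).

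### 4.2 Sequential MSG

A *sequential method* starts at a feasible point and makes updates

$$P_{t+1}=\Pi(\alpha_tP_t+\eta_tS_{\tau_t}),\qquad\alpha_t\in[0,1],\quad\eta_t>0.$$

Here $\tau_t\ge1$ is any almost surely finite stopping time. The parameters $\alpha_t,\eta_t$ may depend on the batch. All three may depend on the history, on independent randomness and on $\mathcal D$. The class includes MSG and MB-RMSG.

We call a method *admissible* for $\mathcal D$ if, for every $\rho>0$,

$$\mathbb P[\operatorname{rank}P_t=k,\ \|P_t-P^*\|\le\rho]\to1\quad\text{as }t\to\infty.$$

Define two hitting times, whose laws depend only on $\mathcal D$:

$$\sigma=\min\{n\ge1:\operatorname{sep}_{P^*}(S_n)\ge0\},\qquad\sigma^+=\min\{n\ge1:\operatorname{sep}_{P^*}(S_n)>0\}.$$

Both have finite mean, and they agree almost surely if $\mathcal D$ has a density (Appendix B.3).

**Theorem 4.3.** *For every $\mathcal D$, every admissible method and every $\epsilon>0$, we have $\mathbb E[\tau_t\mid\mathcal F_t]\ge\mathbb E\sigma-\epsilon$ with probability tending to one.*

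To match this bound, we fix the weight of each sample before the batch length is known.

---
**Algorithm 2** Summed MSG

**Input:** any rank-$k$ projection $P_1$, a number $0<\mu\le\Delta$

1. Set $N_1=0$. For $t=1,2,\dots$, repeat lines 2–4.
2. Set $\eta_t=2/(\mu(N_t+1))$.
3. Let $\tau_t$ be the first $n\ge1$ with $\Delta(P_t+\eta_tS_n)\ge1$.
4. Set $P_{t+1}=\text{Top-k}(P_t+\eta_tS_{\tau_t})$ and $N_{t+1}=N_t+\tau_t$.
---

By (2), every step is an exact projection of rank $k$. No warm start is needed.

**Theorem 4.4.** *For every $\mathcal D$, Algorithm 2 is admissible and satisfies the following.*

*(a) For $\delta\le1/2$, with probability at least $1-\delta$, for all $t\ge2$,*

$$\|P_t-P^*\|_F^2=O\!\left(\frac{\log(\log(3N_t)/\delta)}{\mu^2N_t}\right).$$

*(b) Whenever $f(P_t)\le\Delta/4$, we have $\mathbb E[\tau_t\mid\mathcal F_t]=O\big(\log(k+1)/(k\Delta^2)\big)$.*

*(c) Almost surely, $\limsup_t\mathbb E[\tau_t\mid\mathcal F_t]\le\mathbb E\sigma^+$.*

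For $\mu=\Delta$, part (a) is the $\tilde O(1/(\Delta^2N))$ rate familiar from Oja's algorithm (Huang et al., 2021). Part (c) and Theorem 4.3 place the optimal asymptotic mean batch size between $\mathbb E\sigma$ and $\mathbb E\sigma^+$, and determine it exactly when $\mathcal D$ has a density.

### 4.3 The size of the optimal batch

The bound in Theorem 4.4(b) cannot be improved by any stopping rule.

**Theorem 4.5.** *For every $k\ge1$ and $0<\Delta\le c/k$, there is a distribution on unit vectors in dimension $O(k)$, with eigengap $\Delta$, such that every sequential method satisfies, at every epoch,*

$$\mathbb P\left[\tau_t\le\frac{c\log(k+1)}{k\Delta^2},\ \ \operatorname{rank}P_{t+1}=k,\ \ \|P_{t+1}-P^*\|\le\Delta\ \middle|\ \mathcal F_t\right]\le\frac1{10}.$$

Stopping saves more on spiked models. Fix $d$, $k$ and a zero-mean vector $y$ with $\|y\|^2\le1/2$ and $\mathbb Eyy^\top=\lambda I$. For $\theta\in(0,1]$, obtain $x$ by multiplying the first $k$ coordinates of $y$ by $\sqrt{1+\theta}$. Then $\Delta=\lambda\theta$.

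Let $H$ be the space of traceless symmetric block-diagonal matrices with blocks of sizes $k$ and $d-k$, and let $q=\dim H$. Let $Y$ be the Frobenius projection of $yy^\top$ onto $H$. We call the model *non-degenerate* if $Y$ has non-singular covariance on $H$. In that case we give $H$ the inner product that makes this covariance the identity, and we put

$$\mathcal K=\{Z\in H:\operatorname{sep}_{P^*}(Z)\ge0\}.$$

Let $\Lambda$ be the first Dirichlet eigenvalue of the part of the unit sphere of $H$ outside $\mathcal K$. Define

$$\nu=\sqrt{\Lambda+(q/2-1)^2}-(q/2-1),$$

with $\nu=1$ if $q=1$.

**Theorem 4.6.** *In every non-degenerate spiked model, $\nu\in(0,1]$, and both $\mathbb E\sigma$ and $\mathbb E\sigma^+$ equal $\Delta^{\nu-2+o(1)}$ as $\theta\to0$.*

For example, let $k=1$ and let $y$ be uniform on a sphere. For $d=2$ the optimal mean batch size is $\Delta^{-1+o(1)}$. For $d=3$, $\nu$ is the smallest positive degree at which the Legendre function vanishes at $-1/2$. This gives $\nu\approx0.60$ and a mean batch size of about $\Delta^{-1.40}$.

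## 5 Proof sketch

For $d=2$, Algorithm 1 is a random recursion for one angle. On a sparse stream, it gives full weight to samples near the current iterate and almost no weight to the rest. Its drift is then a convolution of the angular density of the data, as in mean shift (Fukunaga & Hostetler, 1975). The eigenvectors and the gap of $C$ depend only on the first harmonic of that density. We use the even harmonics to prescribe the drift, which proves Theorem 4.1. For Theorem 4.2 we use one-dimensional noise, so that every doubling adds a bias of the same sign.

The remaining results rest on the following lemma. Part (b) is a variant of Lemma 5.1 of Arora & Marinov (2019). Part (a) is a converse, with the new iterate in place of the old one.

**Lemma 5.1.** *Let $P$ be feasible, $S\succeq0$, $\alpha\in[0,1]$, $\eta>0$ and $P'=\Pi(\alpha P+\eta S)$.*

*(a) If $P'$ has rank $k$, then $\operatorname{sep}_{P'}(S)\ge0$.*

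*(b) If $\alpha=1$, $P$ has rank $k$ and $\operatorname{sep}_P(S)\ge0$, then $P'$ has rank $k$.*

*(c) For rank-$k$ projections $Q,Q'$, we have $|\operatorname{sep}_Q(S)-\operatorname{sep}_{Q'}(S)|\le2\|Q-Q'\|\,\|S\|$.*

Neither condition involves the step size. As the iterates converge, both approach the condition $\operatorname{sep}_{P^*}(S)\ge0$. The batch size problem thus becomes a hitting problem for the random walk $S_n$.

A lower bound must exclude all short prefixes simultaneously, since a stopping rule can exploit any lucky one. For Theorem 4.5 we do this by showing that a balls-in-bins process is unlikely ever to be nearly balanced early on. For Theorem 4.6, the walk avoids $\mathcal K$ for $n$ steps with probability about $n^{-\nu/2}$, until its drift takes over at $n\approx\Delta^{-2}$.

## 6 Implementation details

Write $P_t=U_tU_t^\top$ and let $X$ have the current batch as its columns. The test in Algorithm 2 needs only the top $k+1$ singular values of $[U_t,\sqrt{\eta_t}X]$. Garber (2020) uses the same kind of certificate.

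Testing after every sample can be expensive. If the test is run only when $n$ is a power of two, parts (a) and (b) of Theorem 4.4 still hold, as their proofs show. We claim part (c) only when every $n$ is tested.

## 7 Discussion

Data-dependent stopping can reduce the mean batch size that the convex relaxation needs, but averaging the stopped batch can destroy convergence. With summed batches, the limit is the time needed to enter the cone of separated matrices.

**Symmetric data.** Suppose $\mathcal D$ is invariant under the reflection $2P^*-I$, as centered Gaussian data are. Both tests at $P^*$ share this invariance, so the off-diagonal block of the stopped average has mean zero there. This may explain why the synthetic experiments of Arora & Marinov (2019) do not show the bias.

**Scope.** Theorems 4.3–4.6 concern batch sizes for exact rank-$k$ projections. They are not lower bounds on total sample complexity. They do not constrain Oja's algorithm or methods that allow rank above $k$. Finding the hitting problem that governs a rank limit $k'>k$ remains open.

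# Supplementary Material

## A Proofs for optimistic MB-RMSG

### A.1 Reduction to an angle

Let $e(\phi)=(\cos\phi,\sin\phi)$. Represent $x\in\mathbb R^2$ by $z=(x_1^2-x_2^2,\,2x_1x_2)$, so that $\|z\|=\|x\|^2$. Every law for $z$ on the unit disc comes from a zero-mean law for $x$, by attaching a random sign. If $\mathbb Ez=\Delta e(0)$, then $P^*=e_1e_1^\top$ and the eigengap is $\Delta$.

The projection $P(\phi)$ onto $e(\phi/2)$ is represented by $e(\phi)$. We have

$$f(P(\phi))=\Delta\sin^2(\phi/2),\qquad\|P(\phi)-P(\phi')\|\le|\phi-\phi'|/2.$$

Let $\bar z_n$ be the mean of the first $n$ values of $z$ in an epoch. At $P(\phi)$, the tests read

$$\langle\bar z_n,e(\phi)\rangle\ge\|\bar z_n\|\cos\omega,$$

with $\omega=\pi/3$ for (I) and $\omega=\pi/2$ for (II).

Write $P_t=P(\phi_t)$ with $\phi_1=0$. Then $e(\phi_{t+1})$ is a positive multiple of $(1-\Delta\eta_t/2)e(\phi_t)+\eta_t\bar z_{\tau_t}$. Since $\eta_t\le1/64$, we may take $|\phi_{t+1}-\phi_t|\le2\eta_t$. Expanding the arctangent gives

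$$\phi_{t+1}=\phi_t+\eta_t\langle\bar z_{\tau_t},e(\phi_t+\pi/2)\rangle+O(\eta_t^2).$$

Define the drift $F(\phi)=\mathbb E\langle\bar z_\tau,e(\phi+\pi/2)\rangle$, where $\tau$ is the batch size at $P(\phi)$.

**Lemma A.1.** *Let $a\in(0,1]$ and $\psi\in[0,\pi]$, and let $s\ge t_0$ be an integer. Each conclusion below holds with probability $1-O(\Delta/a^2)$.*

*(i) If $F\le0$ on $[\psi,\psi+a]$, then $\phi_t\le\psi+a$ for all $t$.*

*(ii) If $F(\phi)\ge\frac\Delta2(\psi-\phi)$ on $[-a,\psi]$, then $\phi_t\ge\psi-10s/t-O(\sqrt{t_0/s})$ for all $t\ge s$.*

*Proof.* Define $M_t$ by $M_1=0$ and $\phi_{t+1}=\phi_t+\eta_tF(\phi_t)+M_{t+1}-M_t$. Each increment of $M$ is a martingale difference of variance at most $\eta_t^2$, plus $O(\eta_t^2)$. The step sizes satisfy $\sum_t\eta_t^2\le\Delta$ and $\sum_{t\ge s}\eta_t^2\le\Delta t_0/s$.

We may assume $\Delta\le ca^2$, as otherwise there is nothing to prove. Then every step has size at most $a/4$. By Kolmogorov's inequality, with probability $1-O(\Delta/a^2)$,

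$$\sup_{u,t}|M_t-M_u|\le a/2,\qquad\sup_{u,t\ge s}|M_t-M_u|=O(\sqrt{t_0/s}).$$

We work on this event.

(i) Suppose $t$ is the first time with $\phi_t>\psi+a$, and let $u<t$ be the last earlier time with $\phi_u\le\psi$. The drift is non-positive at times $u+1,\dots,t-1$. Hence $\phi_t\le\psi+a/4+a/2$, a contradiction.

(ii) The same argument on $[-a,0]$ shows that $\phi_t\ge-a$ for all $t$. Put $g_t=\psi-\phi_t$, so $g_t\le5$. Whenever $g_i>0$,

$$g_{i+1}\le\Big(1-\frac1{i+t_0}\Big)g_i-(M_{i+1}-M_i).$$

Suppose $g_t>0$, and take the least $u\ge s$ such that $g$ is positive on $[u,t]$. Unroll the recursion from $u$. The increments of $M$ receive non-negative weights that increase to one. Their weighted sum is therefore a convex combination of the differences $M_t-M_i$, and so

$$g_t\le\frac{u+t_0-1}{t+t_0-1}\,g_u+O(\sqrt{t_0/s}).$$

If $u=s$, the first term is at most $10s/t$. If $u>s$, then $g_{u-1}\le0$, so $g_u\le2\eta_s=O(\sqrt{t_0/s})$. $\square$

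### A.2 Prescribing the drift

For a function $\varrho$ on the circle, let $\mathcal T\varrho(\phi)=\int_{-\omega}^{\omega}\varrho(\phi+u)\sin u\,du$.

**Lemma A.2.** *Let $\kappa\le1/2$ and $p=\kappa/b$. Suppose $z=0$ with probability $1-p$, and otherwise $z$ is a unit vector whose angle has density $\varrho$. If $B\ge1/p$, then, uniformly in $\phi$,*

$$F(\phi)/p=\mathcal T\varrho(\phi)+O(\kappa\log(1/\kappa)).$$

*Proof.* Let $K_n$ count the non-zero samples among the first $n$. If $K_b=0$, the test passes and the contribution to $F$ is zero. The event that $K_b=1$ and the first test passes contributes

$$p(1-p)^{b-1}\mathcal T\varrho(\phi)=p\mathcal T\varrho(\phi)+O(\kappa p).$$

On the remaining event we use $\|\bar z_\tau\|\le K_\tau/\tau$. There are three cases.

*Case $K_\tau=1$.* The direction of $\bar z_n$ never changed, so every test failed and $\tau=B$. The contribution is at most $bp/B\le\kappa p$.

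*Case $K_\tau\ge2$ and $\tau\le1/p$.* At each checkpoint $n$ we have $K_n\mathbf 1\{K_b\ge1,K_n\ge2\}\le2K_b(K_n-1)$. The right side has mean $2b(n-1)p^2$. So each checkpoint contributes at most $2\kappa p$, and there are at most $1+\log_2(1/\kappa)$ of them.

*Case $\tau>1/p$.* Let $K'_n$ count the non-zero samples among the $n$ that follow the first $b$. Then $K_\tau/\tau\le pK_b+\sup_{n\ge1/p}K_n'/n$. The supremum is independent of $K_b$. Its mean is at most $3p$, by Doob's $L^2$ inequality for the reverse martingale $K_n'/n-p$. Since $\mathbb P[K_b\ge1]\le\mathbb EK_b=\kappa$, the contribution is at most $4\kappa p$. $\square$

### A.3 Putting everything together

*Proof of Theorem 4.1.* By reflection, assume $Q=P(\phi_Q)$ with $\phi_Q\in[0,\pi]$. Let $a=r/8$ and choose $\phi^*\in[4a,\pi-4a]$ within $4a$ of $\phi_Q$. The intervals

$$J_+=[-a,\phi^*-a],\qquad J_-=[\phi^*+a,\phi^*+2a]$$

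are disjoint modulo $\pi$. So there is a continuous $\pi$-periodic function of mean zero that equals $2$ on $J_+$ and $-2$ on $J_-$. By Fejér's theorem, there is a trigonometric polynomial $G$, with only non-zero even frequencies, such that $G\ge1$ on $J_+$ and $G\le-1$ on $J_-$.

The operator $\mathcal T$ annihilates constants. For $j\ge2$, it multiplies $e^{\mathrm ij\phi}$ by

$$\mathrm i\left(\frac{\sin((j-1)\omega)}{j-1}-\frac{\sin((j+1)\omega)}{j+1}\right).$$

This is non-zero for even $j$. For $\omega=\pi/2$, both numerators are $\pm1$. For $\omega=\pi/3$, they lie in $\{0,\pm\sqrt3/2\}$ and are not both zero. In either case the denominators differ.

Hence, for some $\gamma\in(0,1]$, there is a real trigonometric polynomial $h$ with non-zero even frequencies such that $|h|\le1/2$ and $\mathcal Th=2\pi\gamma G$. Apply Lemma A.2 to the density

$$\varrho(\phi)=\frac{1+h(\phi)+(\gamma/2)\cos\phi}{2\pi}.$$

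Only the last term contributes to $\mathbb Ez$, so $\mathbb Ez=\Delta e(0)$ with $\Delta=p\gamma/4$. In particular $B\ge1/\Delta\ge1/p$. Also $|\mathcal T\varrho-\gamma G|\le\gamma/4$.

Choose $\kappa$, independently of $b$, so that the error in Lemma A.2 is at most $\gamma/4$. Then $F\ge2\Delta$ on $J_+$ and $F\le-2\Delta$ on $J_-$. As $J_+$ has length less than $4$, Lemma A.1(ii) applies with $\psi=\phi^*-a$. Lemma A.1(i) applies with $\psi=\phi^*+a$.

Take $s/t_0$ large in terms of $a$, and then take $L$ larger still. We get $|\phi_t-\phi^*|\le2a$, and hence $\|P_t-Q\|\le3a\le r$, for all $t\ge Lt_0$. The failure probability is $O(\Delta/a^2)$, which is at most $r$ after decreasing $\kappa$. Set $c_0=\kappa\gamma/4$. $\square$

*Proof of Theorem 4.2.* Let $z=\Delta e(0)+\frac\xi2e(\pi/4)$, where $\xi$ is a uniform sign. Fix $|\phi|\le\pi/12$, and let $\bar\xi_n$ be the mean of the first $n$ signs.

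If $\bar\xi_n\ge0$, the angle of $\bar z_n$ lies in $[0,\pi/4]$, so both tests pass. If $\bar\xi_n<-4\Delta$, then $\langle\bar z_n,e(\phi)\rangle\le\Delta+\bar\xi_n/4<0$, so both tests fail.

Given the first $n$ samples, $\bar\xi_{2n}-\bar\xi_n$ has mean $-\bar\xi_n/2$. Telescoping over the checkpoints gives

$$\mathbb E\bar\xi_\tau=\frac12\sum_{n\in\{b,2b,\dots,B/2\}}\mathbb E\big[-\bar\xi_n\mathbf 1\{\tau>n\}\big].$$

Every term is non-negative. Keeping the first gives $\mathbb E\bar\xi_\tau\ge2\Delta\beta$, where $\beta=\mathbb P[\bar\xi_b<-4\Delta]\le1/2$. Therefore

$$F(\phi)=-\Delta\sin\phi+\tfrac12\sin(\pi/4-\phi)\,\mathbb E\bar\xi_\tau\ \ge\ \Delta(\beta/2-\sin\phi).$$

So Lemma A.1(ii) applies with $a=\pi/12$ and $\psi=\beta/2$. Take $s=\lceil T^{2/3}\rceil$. Since $t_0\le T^{1/3}$, we obtain $\phi_T\ge\beta/2-O(T^{-1/6})$ with probability $1-O(\Delta)$.

To bound $\beta$, let $\mathbb Q$ be the law of independent signs of mean $-8\Delta$. Any centered non-zero variable $X$ is negative with probability at least $(\mathbb EX^2)^2/(4\mathbb EX^4)$. Hence $\mathbb Q[\bar\xi_b<-8\Delta]\ge c$. The likelihood ratio $d\mathbb Q/d\mathbb P$ has second moment $(1+64\Delta^2)^b$. By Cauchy–Schwarz,

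$$\beta\ge ce^{-64b\Delta^2}\ge cT^{-1/8}.$$

As $T\ge\Delta^{-9}$ and $\Delta$ is small, it follows that $\phi_T\ge\beta/4$.

Finally, $e(\phi_1)$ and every $\bar z_n$ have positive inner product with $e(-\pi/4)$. By induction so does every $e(\phi_t)$, which gives $\phi_T<\pi/4$. Thus $f(P_T)=\Delta\sin^2(\phi_T/2)\ge c\Delta\beta^2$. $\square$

## B Proofs for sequential MSG

### B.1 Necessary and sufficient conditions

*Proof of Lemma 5.1.* Let $M=\alpha P+\eta S$.

(a) Take unit vectors $u$ in the range of $P'$ and $v$ in its kernel. By (2),

$$1\le u^\top Mu-v^\top Mv\le\alpha+\eta(u^\top Su-v^\top Sv).$$

Since $\alpha\le1$, this gives $u^\top Su\ge v^\top Sv$.

(b) By Courant–Fischer, $\lambda_k(M)\ge1+\eta\lambda_{\min}(U^\top SU)$ and $\lambda_{k+1}(M)\le\eta\lambda_{\max}(V^\top SV)$. Now apply (2).

(c) Each unit vector $u$ in the range of $Q$ has a unit vector $u'$ in the range of $Q'$ with $\sin\angle(u,u')\le\|Q-Q'\|$. The non-zero eigenvalues of $uu^\top-u'u'^\top$ are $\pm\sin\angle(u,u')$. Since $S\succeq0$, we get $|u^\top Su-u'^\top Su'|\le\|Q-Q'\|\|S\|$. The same holds for the kernels, and with $Q,Q'$ exchanged. $\square$

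### B.2 Convergence under arbitrary stopping

The next lemma uses the hyperbolic cosine argument of Pinelis (1994).

**Lemma B.1.** *Let $\zeta_n=x_nx_n^\top-C$. Let $X_n$ be adapted, with $X_0$ deterministic and $\|X_n\|_F\le\|X_{n-1}+\zeta_n\|_F$. Then*

$$\mathbb P\Big[\max_{n\le N}\|X_n\|_F\ge\|X_0\|_F+r\Big]\le2e^{-r^2/(4N)}.$$

*Proof.* We have $\|\zeta_n\|_F^2\le2$. Write $R=\|X_{n-1}\|_F$. Then $\|X_n\|_F^2\le R^2+2+2\langle X_{n-1},\zeta_n\rangle$. The right side lies in $[(R-\sqrt2)^2,(R+\sqrt2)^2]$, and its conditional mean is the midpoint.

For $s>0$, the function $u\mapsto\cosh(s\sqrt u)$ is convex and increasing. So the conditional mean of $\cosh(s\|X_n\|_F)$ is at most $\cosh(sR)\cosh(s\sqrt2)\le e^{s^2}\cosh(sR)$. Thus $e^{-ns^2}\cosh(s\|X_n\|_F)$ is a supermartingale. Ville's inequality bounds the probability by $2e^{Ns^2-sr}$. Take $s=r/(2N)$. $\square$

*Proof of Theorem 4.4(a).* Every epoch ends almost surely, because $\Delta(P_t+\eta_tS_n)\ge\eta_t\Delta(S_n)-1\to\infty$.

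Let $a_t=1/\eta_t$, $D_t=P_t-P^*$ and $E_t=S_{\tau_t}-\tau_tC$. The optimality condition of the projection is $\langle P_t+\eta_tS_{\tau_t}-P_{t+1},P^*-P_{t+1}\rangle\le0$. It rearranges to

$$a_t\|D_{t+1}\|_F^2+\tau_tf(P_{t+1})\le\langle a_tD_t+E_t,D_{t+1}\rangle.$$

For a rank-$k$ projection $P$, expanding in the eigenbasis of $C$ gives $f(P)\ge\Delta(k-\langle P,P^*\rangle)=\frac\Delta2\|P-P^*\|_F^2$. Since $a_{t+1}=a_t+\mu\tau_t/2$ and $\mu\le\Delta$, we obtain

$$\|a_{t+1}D_{t+1}\|_F\le\|a_tD_t+E_t\|_F.$$

Now index time by samples. Start from $X_0=a_1D_1$, whose norm is at most $\mu\sqrt{2k}/2\le1$. Add $\zeta_n$ at each sample, and at the end of epoch $t$ replace the result by $a_{t+1}D_{t+1}$. This process satisfies Lemma B.1.

Apply the lemma with $N=2^j$ and failure probability $\delta/(j(j+1))$, for each $j\ge1$. With probability at least $1-\delta$, we get $\|X_n\|_F^2=O(n\log(\log(3n)/\delta))$ for all $n\ge1$. Setting $n=N_t$ proves (a). Since $N_t\ge t-1$ and $\delta$ is arbitrary, $P_t\to P^*$ almost surely. So the algorithm is admissible. $\square$

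*Proof of Theorem 4.4(b).* We use two matrix Chernoff bounds (Tropp, 2015, Theorems 5.1.1 and 7.2.1). Let $A$ be a sum of independent matrices between $0$ and $I$.

- If $A$ is $k\times k$ and $m=\lambda_{\min}(\mathbb EA)$, then $\mathbb P[\lambda_{\min}(A)\le(1-\epsilon)m]\le ke^{-\epsilon^2m/2}$ for $0\le\epsilon<1$.
- If $\mathbb EA\preceq M$ and $m=\|M\|$, then $\mathbb P[\lambda_{\max}(A)\ge(1+\epsilon)m]\le2\frac{\operatorname{Tr}M}{m}e^{-\epsilon^2m/3}$ for $1/m\le\epsilon\le1$.

Condition on $\mathcal F_t$. Let $U,V$ be bases for $P_t$ and let $\lambda=\lambda_k(C)$. By interlacing, the differences $\lambda_i(C)-\lambda_i(U^\top CU)$ are non-negative, and they sum to $f(P_t)$. The same is true of the differences $\lambda_i(V^\top CV)-\lambda_{k+i}(C)$. Hence

$$\lambda_{\min}(U^\top CU)\ge\lambda-\Delta/4,\qquad\lambda_{\max}(V^\top CV)\le\lambda-3\Delta/4.$$

Apply the two bounds to $U^\top S_nU$ and $V^\top S_nV$ at the threshold $n(\lambda-\Delta/2)$. For the second, obtain $M$ by raising the top eigenvalue of $nV^\top CV$ to $n(\lambda-3\Delta/4)$. Then $\operatorname{Tr}M/\|M\|\le5/\lambda$. Since $k\le1/\lambda$, for $n\ge4/\Delta$ we get

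$$\mathbb P[\operatorname{sep}_{P_t}(S_n)<0\mid\mathcal F_t]\le\frac{11}\lambda\exp\Big(-\frac{n\Delta^2}{48\lambda}\Big).$$

By Lemma 5.1(b), this bounds $\mathbb P[\tau_t>n\mid\mathcal F_t]$ at every tested $n$. Summing the tail gives a mean of $O(\lambda\log(2/\lambda)/\Delta^2)$, whether all $n$ or only powers of two are tested. Finally, use $\lambda\le1/k$. $\square$

### B.3 Putting everything together

Let $\sigma(\rho)=\min\{n\ge1:\operatorname{sep}_{P^*}(S_n)\ge\rho n\}$. We have $\operatorname{sep}_{P^*}(S_n)\ge n\Delta-2\|S_n-nC\|$. So Lemma B.1 gives

$$\mathbb P[\sigma^+>n]\le\mathbb P[\sigma(\Delta/2)>n]\le2e^{-n\Delta^2/64}. \tag{3}$$

As $\rho\downarrow0$, we have $\sigma(-\rho)\uparrow\sigma$ and $\sigma(\rho)\downarrow\sigma^+$. By (3) and dominated convergence, the means converge and the limits are finite.

Suppose $\mathcal D$ has a density. Scaling the components of all $n$ samples in the kernel of $P^*$ changes $\operatorname{sep}_{P^*}(S_n)$ strictly monotonically, unless those components all vanish. Integration in polar coordinates shows that $\operatorname{sep}_{P^*}(S_n)=0$ has probability zero. Thus $\sigma=\sigma^+$ almost surely.

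*Proof of Theorem 4.3.* Choose $\rho>0$ and $m$ with $\mathbb E\min\{\sigma(-2\rho),m\}\ge\mathbb E\sigma-\epsilon/2$. Let $\mathcal A_t$ be the event that $P_{t+1}$ has rank $k$ and lies within $\rho$ of $P^*$.

Compute $\sigma(-2\rho)$ from the stream starting at epoch $t$, which is independent of $\mathcal F_t$. Since $\|S_n\|\le n$, Lemma 5.1(a) and (c) give $\tau_t\ge\sigma(-2\rho)$ on $\mathcal A_t$. Hence

$$\mathbb E[\tau_t\mid\mathcal F_t]\ge\mathbb E\sigma-\epsilon/2-m\,\mathbb P[\mathcal A_t^c\mid\mathcal F_t].$$

By admissibility, the last term tends to zero in mean, and so in probability. $\square$

*Proof of Theorem 4.4(c).* Fix $\rho>0$. Almost surely, $\|P_t-P^*\|\le\rho$ for all large $t$. On this $\mathcal F_t$-measurable event, Lemma 5.1(b) and (c) give $\tau_t\le\sigma(2\rho)$. So the limit superior is at most $\mathbb E\sigma(2\rho)$. Let $\rho\downarrow0$ along a sequence. $\square$

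## C Proofs for the size of the optimal batch

### C.1 The worst case

**Lemma C.1.** *There is a universal $m_0$ such that the following holds for $m\ge m_0$ and $\gamma\in(0,1]$. Throw balls independently and uniformly into $m$ bins. Call $n\ge1$ balanced if, after $n$ balls, every load is at most $(1+\gamma)n/m$. With probability at least $9/10$, no $n\le m\log m/(16\gamma^2)$ is balanced.*

*Proof.* A balanced $n$ is at least $m/2$. It therefore suffices to treat the windows $[\ell,2\ell]$, where $\ell$ is a power of two with $m/4\le\ell\le m\log m/(16\gamma^2)$. Let $X_j(n)$ be the load of bin $j$ minus $n/m$, and let $V_n=\sum_jX_j(n)^2$.

*Windows with $\ell\le1/(m\gamma^2)$.* At a balanced time, the positive parts of the $X_j$ sum to at most $\gamma n$. So do the negative parts, because $\sum_jX_j=0$. Hence $V_n\le2\gamma^2n^2$.

If the next ball falls in bin $J$, then $V_n$ changes by $\zeta=2X_J(n)+1-1/m$. Conditionally on the past, $\mathbb E\zeta=1-1/m$ and $\mathbb E\zeta^2\le4V_n/m+1$.

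Put $R=V_n+8$. The triangle inequality gives $V_n\le2V_{n+1}+2$, so $R+\zeta\ge R/2$. For $m\ge36$,

$$\mathbb E\frac1{R+\zeta}=\frac1R-\frac{\mathbb E\zeta}{R^2}+\mathbb E\frac{\zeta^2}{R^2(R+\zeta)}\le\frac1R-\frac{3/4-9/m}{R^2}\le\frac1R-\frac1{2R^2}.$$

Thus $1/(V_n+8)$ is a supermartingale. By Jensen's inequality, its mean $g_n$ satisfies $g_{n+1}\le g_n-g_n^2/2$, so $g_n\le2/n$.

By Ville's inequality, the window contains a balanced time with probability at most $(8\gamma^2\ell^2+8)\cdot2/\ell$. The sum over these windows is at most $160/m$.

*Windows with $\ell>1/(m\gamma^2)$.* There are $O(\log m)$ of these, uniformly in $\gamma$. Put $h=\ell/m\ge1/4$ and $u=\sqrt{h\log m}$. Throughout the window, $\gamma n/m\le2\gamma h\le u/2$.

Slud (1977) shows that, for $p\le1/4$ and integers $\ell p\le i\le\ell$,

$$\mathbb P[\mathrm{Bin}(\ell,p)\ge i]\ge1-\Phi\Big(\frac{i-\ell p}{\sqrt{\ell p(1-p)}}\Big),$$

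where $\Phi$ is the standard normal distribution function. With $p=1/m$ and $i=\lceil h+u\rceil$, the argument of $\Phi$ is at most $(\sqrt{\log m}+2)/\sqrt{1-1/m}$. So $\mathbb P[X_j(\ell)\ge u]\ge m^{-2/3}$ for large $m$.

The joint distribution function of multinomial counts is at most the product of its marginals (Mallows, 1968). Hence some bin has $X_j(\ell)\ge u$, except with probability $e^{-m^{1/3}}$. Select one such bin at time $\ell$.

Each later increment $\xi$ of this $X_j$ satisfies $\mathbb Ee^{-s\xi}\le e^{s^2/(2m)}$ for $s\ge0$. By Ville's inequality, $X_j$ drops by $u/2$ during the window with probability at most $e^{-u^2/(8h)}=m^{-1/8}$. If it does not, no time in the window is balanced.

The total failure probability is $O(m^{-1/8}\log m)$, which is below $1/10$ for large $m$. $\square$

*Proof of Theorem 4.5.* Let $m=\max\{k,m_0\}$ and $d=k+m$. Take $c$ small enough that $\gamma=12m\Delta\le1$. Put $p=(1-k\Delta)m/(m+k)$, so $p\ge1/4$. Let

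$$x=\pm\sqrt{1-p}\;e_I\pm\sqrt p\;e_{k+J},$$

where the two signs, $I\in[k]$ and $J\in[m]$ are independent and uniform. The covariance is diagonal. It has $k$ entries equal to $(1-p)/k=p/m+\Delta$ and $m$ entries equal to $p/m$.

The top block of $S_n$ has trace $n(1-p)$, so its least eigenvalue is at most $n(p/m+\Delta)$. The bottom block is $p$ times the diagonal matrix of the counts of $J$.

Suppose $\tau_t=n$, and $P_{t+1}$ has rank $k$ and lies within $\Delta$ of $P^*$. Lemma 5.1(a) and (c) give $\operatorname{sep}_{P^*}(S_n)\ge-2\Delta n$. So every count is at most $n/m+3\Delta n/p\le(1+\gamma)n/m$, and $n$ is balanced.

By Lemma C.1, with conditional probability at least $9/10$ there is no balanced $n\le\log m/(2304\,m\Delta^2)$. Finally, $\log m/m\ge c\log(k+1)/k$. $\square$

### C.2 Spiked models

In this subsection, constants may depend on the law of $y$. We write $\operatorname{sep}$ for $\operatorname{sep}_{P^*}$ and $|\cdot|$ for the norm of $H$. Let $W$ be standard Brownian motion in $H$. We use two published results.

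**Cone exit** (Bañuelos & Smits, 1997; see also Denisov & Wachtel, 2015, Section 1.2). Suppose an open cone has a spherical base that is connected and regular for the Dirichlet problem. For $z$ in the cone, $z+W$ stays in it until time $t$ with probability asymptotic to $c(z)t^{-\nu/2}$. Here $c(z)>0$, and $\nu$ is computed from the base as in Section 4.3. For a half-line, $\nu=1$.

**Coupling** (Götze & Zaitsev, 2009). Let $Z_n$ be a random walk with bounded, centered increments of identity covariance. For every $p>2$ and $n$, it can be coupled with $W$ so that $\mathbb E\max_{j\le n}|Z_j-W_j|^p=O_p(n)$. By Markov's inequality and Gaussian tails, for every $\epsilon>0$ there is therefore a coupling with

$$\mathbb P\Big[\sup_{s\le n}|Z_{\lfloor s\rfloor}-W_s|>n^\epsilon\Big]=O_\epsilon(n^{-2}). \tag{4}$$

*Proof of Theorem 4.6.* On $H$, the function $\operatorname{sep}$ is concave, positively homogeneous and $L$-Lipschitz for some $L$. The matrix $v=P^*-\frac kdI$ lies in $H$ and satisfies $\operatorname{sep}(Z+sv)=\operatorname{sep}(Z)+s$.

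So $\mathcal K$ is a closed convex cone with $v$ in its interior and $-v$ outside it. The spherical base of its complement is connected, since every point of it can be moved towards $-v$. The base is regular by the exterior cone condition. Hence the cone exit result applies, and $\nu>0$. The complement contains an open half-space, so $\nu\le1$.

Let $Z_n$ be the sum of the first $n$ copies of $Y$. It is centered because $\mathbb Eyy^\top=\lambda I$. Separation ignores off-diagonal blocks and multiples of $I$. The spike adds $\theta$ times the least eigenvalue of the top block of $\sum yy^\top$. Therefore

$$\operatorname{sep}(Z_n)\le\operatorname{sep}(S_n)\le\operatorname{sep}(Z_n)+\theta n. \tag{5}$$

Fix $\epsilon\in(0,1/10)$.

*Upper bound.* If $\sigma^+>n$, then $\operatorname{sep}(Z_j)\le0$ for all $j\le n$. Outside the event in (4), the path $W-2Ln^\epsilon v$ then avoids $\mathcal K$ until time $n$. Brownian scaling gives $\mathbb P[\sigma^+>n]=O_\epsilon(n^{-\nu/2+\epsilon})$. Sum this over $n\le\Delta^{-2-\epsilon}$, and use (3) for larger $n$. The result is $\mathbb E\sigma^+\le\Delta^{\nu-2-O(\epsilon)}$ for small $\theta$.

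*Lower bound.* Let $n=\lfloor\theta^{-2}\rfloor$. By (5), it suffices to bound from below the probability that $\operatorname{sep}(Z_j)<-\theta j$ for all $1\le j\le n$.

The variable $Y$ is centered and non-degenerate, and $\mathcal K$ lies in a half-space. So the support of $Y$ contains a point $w$ with $\operatorname{sep}(w)=-4h<0$. Let $r=h/L$. We move the walk out along the direction $w$ and then couple it with Brownian motion.

*Step 1.* By Donsker's theorem and the full support of Wiener measure, there are $p_0>0$ and an integer $R_0\ge2$ such that, for all integers $R\ge R_0$,

$$\mathbb P\Big[\max_{i\le R^2}|Z_i-(i/R)w|\le Rr\Big]\ge p_0.$$

Suppose the walk is within $Rr$ of $Rw$ and its next $R^2$ increments follow such a path. Then it ends within $2Rr$ of $2Rw$, and its separation is at most $-2hR$ on the way.

*Step 2.* With positive probability, each of the first $R_0$ increments is within $r$ of $w$. In that case $|Z_j-jw|\le jr$ and $\operatorname{sep}(Z_j)\le-3hj$ for $j\le R_0$.

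Now repeat Step 1, doubling $R$ each time, until $R\in[n^{2\epsilon},2n^{2\epsilon})$. This takes at most $R^2$ steps in total and succeeds with probability at least $n^{-O(\epsilon)}$ for large $n$. On success, the walk ends at a point $z$ with $|z-Rw|\le Rr$. Its separation has been at most $-h$ at every positive time. Since $\theta R^2\to0$, the required inequality holds so far.

*Step 3.* Couple the subsequent walk $Z'$ with $W$ as in (4). When the coupling succeeds, for all $i\le n$ and small $\theta$,

$$\begin{aligned}\operatorname{sep}(z+Z_i')+\theta(R^2+i)&\le\operatorname{sep}(Rw+W_i)+hR+Ln^\epsilon+\theta R^2+\theta i\\&\le\operatorname{sep}\big(R(w+2hv)+W_i+\theta iv\big).\end{aligned}$$

It thus suffices that Brownian motion with drift $\theta v$, started at $R(w+2hv)$, avoids $\mathcal K$ until time $n$. Call the probability of this event $\pi_\theta$, and let $\pi_0$ be the same probability without drift.

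Since $w+2hv\notin\mathcal K$ and $R\ge1$, we have $\pi_0=\Omega(n^{-\nu/2})$. Since $\theta^2n\le1$, each moment of the Cameron–Martin density is bounded uniformly in $\theta$. Hölder's inequality gives $\pi_0=O_\epsilon(\pi_\theta^{1-\epsilon})$. Hence $\pi_\theta=\Omega_\epsilon(n^{-\nu/2-\epsilon})$, which dominates the failure probability in (4).

Combining the three steps gives $\mathbb E\sigma\ge n\,\mathbb P[\sigma>n]\ge n^{1-\nu/2-O(\epsilon)}$. Since $\sigma\le\sigma^+$ and $\epsilon$ is arbitrary, the theorem follows. $\square$

**The spherical example.** Let $k=1$ and $d=3$, with $y$ uniform on a sphere. Rotation invariance makes the covariance of $Y$ a positive multiple of the identity in the Frobenius inner product.

Write $Z=\operatorname{diag}(a,-\frac a2I_2+A)$, with $A$ traceless. Then $\|Z\|_F^2=\frac32a^2+\|A\|_F^2$ and $\operatorname{sep}(Z)=\frac32a-\|A\|_F/\sqrt2$. So $\mathcal K$ is a circular cone of half-angle $\pi/3$ in $\mathbb R^3$.

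The base of its complement is a spherical cap of angle $2\pi/3$. The first Dirichlet eigenfunction of this cap is the Legendre function $\mathsf P_\nu(\cos\vartheta)$. Hence $\nu$ is the least positive solution of $\mathsf P_\nu(-1/2)=0$, which is approximately $0.60$.
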